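# Small-step asynchronous hard thresholding with few Gaussian measurements per agent: recovery on large lattices, deadlock on expanders

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the asynchronous hard thresholding (AHT) algorithm of Ravazzi, Fosson, and Magli, $N$ agents estimate a $k$-sparse vector of $\mathbb R^n$ by exchanging $k$-sparse estimates. We ask whether adding communication links can destroy recovery, and we prove that it can. We assume $m$ Gaussian measurements per agent, known sparsity, zero initialization, and a small stepsize. The results hold with high probability.**

**On regular graphs with spectral gap at least a fixed $\gamma>0$, AHT deadlocks. If $n$ is large, $k\le n^{1-\varepsilon}$, $N\ge\log^3 n$, and the nonzero entries have equal magnitude, then for $m\le(2-\varepsilon)\gamma^2k\log(n/k)$ all estimates stay near zero forever, however many agents there are. For the complete graph, noise-free data, and $\log k=o(\log n)$, the constant 2 is sharp as $N\to\infty$. On rings and tori of fixed dimension, with uniformly random activations, $m=1$ is enough. For any fixed signal and noise level, as $N\to\infty$, every agent identifies the support, and without noise AHT converges to the signal. The networks required by this last result are very large.**

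***Index Terms*—Distributed optimization, sparse signal recovery, hard thresholding, spectral gap, nucleation.**

## I. Introduction

A network that reconstructs a sparse signal without a fusion center has to keep its messages short and its coordination light. The asynchronous hard thresholding (AHT) algorithm of Ravazzi, Fosson, and Magli [1] does both. One agent at a time averages the estimates in its neighborhood, takes a gradient step on its own data, and keeps the $k$ largest entries.

The convergence theorem of [1] leads to a stationary point of a penalized functional, but it does not say when that point is close to the signal. Connectivity is normally expected to help. Indeed, [1, Section VI-A] attributes the failures observed on a ring partly to its lack of links.

This paper asks the opposite question. *If the data, the stepsize, and the order of activation are kept fixed, can additional links turn success into failure?* We answer it for Gaussian compressed sensing, with zero initialization and small stepsize.

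1. *Expanders deadlock* (Theorem 1). In high dimension, and with at least $\log^3n$ agents, the estimates never leave a small neighborhood of zero unless the data of an *individual* agent exceed an explicit threshold. This threshold increases with the spectral gap and does not depend on the number of agents.
2. *Large lattices recover* (Theorem 2). On rings, tori, and similar abelian Cayley graphs of fixed degree, with random activations, one measurement per agent suffices for any fixed signal as the number of agents tends to infinity.
3. *The threshold is sharp on large complete graphs* (Theorem 3), for noise-free signals whose nonzero entries have equal magnitude and $\log k=o(\log n)$.

The reason is the following. A coordinate spreads only if the agents that hold it pass on a value large enough to survive thresholding elsewhere. On an expander, a minority of agents loses a fixed fraction of its value through its boundary at each step, so this value stays bounded. On a lattice, a ball of radius $R$ that holds a true coordinate builds up a boundary value of order $R$, while false coordinates, whose gradients have mean zero, build up less. A rare region that starts correctly can therefore keep growing.

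Sections II and III describe the model, the algorithm, and earlier work. Section IV contains the theorems, two of which are proved in the Appendix. Section V draws their consequences, and Section VI lists what remains open.

We use the following notation. Superscripts index coordinates and subscripts index agents. The restriction of a vector $x$ to a set $U$ is $x|_U$, and $\|\cdot\|$ is the Euclidean norm. The map $\sigma_k$ *retains* $k$ entries of largest magnitude, with ties broken arbitrarily, and sets the others to zero. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line.

## II. Compressed sensing in multi-agent systems

Each agent $v$ in a set $\mathcal V$ of size $N$ observes $y_v=A_vx^\star+\xi_v\in\mathbb R^m$. Its loss is $f_v(x)=\frac12\|y_v-A_vx\|^2$. The common goal is to minimize $f=\sum_vf_v$ over the $k$-sparse vectors. The following assumption is in force in all the theorems.

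**Assumption 1.** The signal $x^\star\in\mathbb R^n$ is deterministic, and its support $S$ has exactly $k$ elements, with $1\le k<n$. The entries of $A_v$ are $\mathsf N(0,1/m)$, those of $\xi_v$ are $\mathsf N(0,\sigma^2)$ with $\sigma\ge0$, and all are independent.

After changing the signs of some columns, we may suppose that $x^{\star j}>0$ for $j\in S$. We set
$$\mu=\min_{j\in S}x^{\star j},\qquad \nu^2=\frac{\|x^\star\|^2}{m}+\sigma^2,\qquad b_v=A_v^Ty_v,\qquad H_v=A_v^TA_v .$$
Thus $\nu^2$ is the variance of one measurement, and
$$-\nabla f_v(x)=b_v-H_vx,\qquad \mathbb E\,b_v=x^\star,\qquad \mathbb E\,H_v=I .$$

The entries of $(b_v-x^\star)/\nu$ and of $H_v-I$ are normalized sums of centered products of Gaussian variables. Their sub-exponential norms are therefore bounded by an absolute constant. We use Bernstein's inequality [14, Theorem 2.8.2]: for independent centered variables $Y_w$ with bounded sub-exponential norms and fixed weights $a_w$,
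$$\mathbb P\Big(\Big|\sum_wa_wY_w\Big|\ge t\Big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|a\|^2},\frac{t}{\|a\|_\infty}\Big\}\Big).\tag{1}$$

## III. Asynchronous hard thresholding

### A. The algorithm

As in [1], the graph is undirected, connected, and regular. Each neighborhood $\mathcal N_v$ contains $v$ and has $d$ elements. We write $(Wx)_v=\frac1d\sum_{w\in\mathcal N_v}x_w$. The matrix $W$ is symmetric and stochastic, and its *spectral gap* is $1-\lambda_2(W)$. The complete graph has gap 1.

**Algorithm 1** AHT [1]

1. Fix $\tau>0$ and set $x_v(0)=0$ for all $v$.
2. At iteration $t$, select $v\in\mathcal V$ and set $x_v(t+1)=\sigma_k[(Wx(t))_v-\tau\nabla f_v(x_v(t))]$.
3. Leave the other estimates unchanged and repeat step 2.

The vector being thresholded is $x_v-\tau\nabla_{x_v}F(X)$, where $X=(x_v)_{v\in\mathcal V}$ and
$$F(X)=\sum_{v}\Big[f_v(x_v)+\frac1{4\tau d}\sum_{w\in\mathcal N_v}\|x_v-x_w\|^2\Big].$$
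In the variables $z_v=x_v/\tau$, an update of $v$ applies $\sigma_k$ to the *candidate*
$$\widehat z=(Wz)_v+b_v-\tau H_vz_v.\tag{2}$$
We call the update *correct* if the retained set is $S$.

### B. Network and selection models

**Definition 1.** A graph is a *lattice with $D$ generators* if $\mathcal V$ is a finite abelian group generated by $\kappa_1,\dots,\kappa_D$, the elements $0,\pm\kappa_1,\dots,\pm\kappa_D$ are distinct, and $\mathcal N_v=v+\{0,\pm\kappa_1,\dots,\pm\kappa_D\}$.

Then $d=2D+1$. Rings and $D$-dimensional tori are examples.

**Definition 2.** The selection is *uniform* if the selected nodes are independent, uniformly distributed, and independent of the data.

**Example: a deadlock between two agents.** This example is deterministic. Let $N=n=d=2$, $k=1$, $A_1=A_2=I$, $y_1=(3,0)$, $y_2=(0,4)$, and $\tau<1/6$. The agents update alternately, starting with agent 1. If $z_1=(a,0)$ and $z_2=(0,a')$, their candidates are
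$$\big((\tfrac12-\tau)a+3,\ a'/2\big)\qquad\text{and}\qquad\big(a/2,\ (\tfrac12-\tau)a'+4\big).$$
The bounds $3\le a\le6$ and $0\le a'\le8$ hold after the first update and are preserved, because each agent retains its own coordinate. Hence $\|x_v(t)\|\le8\tau$ for all $t$.

The output thus tends to $0$ as $\tau\to0$, although $\nabla f(0)\ne0$. This contradicts [1, Theorem 7], according to which that limit is a local minimum of the constrained problem. The proof in [1] is written for limits with exactly $k$ nonzero entries, and it is the remaining case that fails. Theorem 1 shows that such deadlocks are typical on expanders when the local data are weak.

### C. Relation to prior literature

The methods of [2] reproduce centralized hard thresholding by aggregating gradients, which are not sparse. Among methods that exchange only sparse estimates, the guarantees in [3], [4] require restricted isometry bounds on the local matrices, at least on average over each neighborhood. Such bounds cannot hold when $m<k$. The guarantee in [6] for distributed matching pursuit allows a low signal-to-noise ratio, but it uses a fusion center and incoherent local matrices. Theorem 2 needs no condition of this kind, at the price of a very large network.

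The closest analysis of a functional like $F$ is [5], where an $\ell_1$ penalty replaces the sparsity constraint. It imposes no condition on the local sample size, and its bounds improve with connectivity. Theorem 1 shows that hard thresholding behaves differently. The spectral gap is already known to be a poor predictor of the speed of decentralized learning [7]. Here a large gap prevents recovery altogether.

Our picture of seeds and growth comes from bootstrap percolation, where rare seeds fill a lattice [8] but sparse seeds can fail to spread on non-amenable graphs [9]. Related effects appear in the spread of innovations, which can be faster on locally connected networks [10], and in seeded compressed sensing [11]. In [11] the seed is built into the sensing matrix, whereas our agents have identically distributed data. Lemmas 4 and 7 use correctors, in the manner of the perturbed test function method [12].

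## IV. Theoretical results

### A. Deadlock on expanders

Fix $\varepsilon\in(0,1)$ and $\gamma\in(0,1]$. In this subsection the constants depend only on these two numbers, unless stated otherwise.

**Assumption 2.** We have $k\le n^{1-\varepsilon}$, $N\ge\log^3n$, and
$$\|x^\star\|_\infty\le(1-\varepsilon)\,\gamma\,\nu\sqrt{2\log(n/k)}.\tag{3}$$

By scaling, we take $\nu=1$ in the lemmas and proofs. Set
$$\delta=\frac\varepsilon4,\quad\lambda=\gamma(1-\delta),\quad h=(1-\delta)\sqrt{2\log\frac nk},\quad p=\frac9{\varepsilon^2},\quad q=k+\lceil kn^{2/p}\rceil .$$
Then (3) implies $\|x^\star\|_\infty\le(1-\varepsilon/2)\lambda h$.

For $U\subset\mathcal V$, let $W_U$ be the corresponding principal submatrix of $W$, and let $G_U=\sum_{r\ge0}W_U^r$.

**Lemma 1.** *If the spectral gap is at least $\gamma$ and $|U|\le\delta N$, then*
$$\|G_U\|_{2\to2}\le\frac1\lambda,\qquad\|G_U\|_{p\to p}\le\frac p{2\lambda},\qquad\|G_U\|_{\infty\to\infty}\le\frac{2+\log N}\lambda .$$

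*Proof.* If $u$ is supported on $U$, then
$$\langle u,(I-W)u\rangle\ge\gamma\Big(\|u\|^2-\frac1N\Big(\sum_vu_v\Big)^2\Big)\ge\lambda\|u\|^2 .$$
Since $W_U$ is symmetric with nonnegative entries, its norm is its largest eigenvalue. Hence $\|W_U\|_{2\to2}\le1-\lambda$. Also $\|W_U\|_{\infty\to\infty}\le1$, so the Riesz–Thorin theorem gives
$$\|W_U\|_{p\to p}\le(1-\lambda)^{2/p}\le1-2\lambda/p .$$
Finally, $\|W_U^r\|_{\infty\to\infty}\le\min\{1,\sqrt N(1-\lambda)^r\}$. Summing over $r$ proves the three bounds. □

Let $s_v=\|y_v\|/\sqrt m$ and $\beta_v^i=|b_v^i|+1$. We regard $s$ and each $\beta^i$ as vectors indexed by $\mathcal V$. Let $Z_1$ be the set of nodes $v$ at which fewer than $q$ entries of $b_v$ have magnitude at least $hs_v$.

**Lemma 2.** *There is $c_1=c_1(\varepsilon)>0$ with the following property. Fix $\zeta>0$, suppose that Assumption 2 holds, and let $n$ be large in terms of $\varepsilon$ and $\zeta$. With probability at least $1-C(\varepsilon,\zeta)/N$:*

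a) *all entries of all $b_v$ and $H_v$ are at most $C\log(nN)$ in magnitude, and $\sum_i\|\beta^i\|_p^p\le CnNh^p$;*

b) *$\sum_vs_v^4\le4N$, and $\|s|_U\|\ge c_1\sqrt N$ whenever $|U|=\lfloor\delta N\rfloor$;*

c) *$\|\beta^i|_U\|\le\|x^\star\|_\infty\|s|_U\|+5\sqrt N$ for all $i$ and all $U$;*

d) *$|Z_1|\le\zeta N$.*

*Proof.* The variable $ms_v^2$ is chi-squared with $m$ degrees of freedom. Regressing the $i$-th column of $A_v$ on $y_v$ gives
$$b_v^i=x^{\star i}s_v^2+s_vg_v^i .\tag{4}$$
Given $y_v$, the variable $g_v^i$ is centered Gaussian with variance $1-(x^{\star i})^2/m\le1$. For $i\notin S$, the $g_v^i$ are independent standard Gaussians, independent of $y_v$.

a) The first claim follows from the sub-exponential tails, the bound $\|x^\star\|_\infty\le h$, and a union bound. The variables $n^{-1}\sum_i(\beta_v^i/h)^p$ are independent over $v$ and have bounded second moments. Chebyshev's inequality gives the second claim.

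b) We have $\mathbb Es_v^4\le3$ and $\mathbb Es_v^8\le C$, so the first claim follows in the same way. Chernoff's bound gives $\mathbb P(s_v^2\le t)\le2\sqrt t$ for every $m$. Take $t=\delta^2/64$. With probability at least $1-C/N$, at most $\delta N/2$ nodes have $s_v^2\le t$. Then $\|s|_U\|^2\ge t(\delta N/2-1)$.

c) Since $s_v^2\le s_v+|s_v^2-1|$ and $\|x^\star\|_\infty\le\sqrt m$, equation (4) gives
$$\beta_v^i\le\|x^\star\|_\infty s_v+\sqrt m\,|s_v^2-1|+s_v|g_v^i|+1 .$$
The variable $m(s_v^2-1)^2$ has mean 2 and bounded variance. Its sum over $v$ is therefore at most $4N$ with probability at least $1-C/N$.

Now condition on measurements satisfying $\sum_vs_v^4\le4N$. Then $\sum_vs_v^2\le2N$ and $\max_vs_v^2\le2\sqrt N$. By (1), the bound $\sum_vs_v^2(g_v^i)^2\le4N$ holds for all $i$, except with probability $2n\exp(-c\sqrt N)$. This is at most $C/N$, because $\log n\le N^{1/3}$. The triangle inequality gives c).

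d) The number of indices $i\notin S$ with $|g_v^i|\ge h$ is binomial. Its mean is at least
$$\frac{c\,(n-k)\exp(-h^2/2)}h\ge\frac{c\,k\,n^{\varepsilon^2/4}}{\sqrt{\log n}} .$$
Since $2/p<\varepsilon^2/4$, the ratio of this mean to $q$ tends to infinity. Hence $\mathbb P(v\in Z_1)\le\zeta/2$ for large $n$, and Chebyshev's inequality concludes the proof. □

**Theorem 1** (Deadlock). *There are $n_0$ and $C$, depending only on $\varepsilon$ and $\gamma$, such that the following holds under Assumptions 1 and 2 when $n\ge n_0$. With probability at least $1-C/N$ over the data,*
$$\sup_{t}\max_v\|x_v(t)\|_\infty\le C\,\tau\,\nu\log^2(nN)$$
*simultaneously for all regular graphs with spectral gap at least $\gamma$, all sequences of selected nodes, and all $\tau\le1/(k\log^4(nN))$.*

*Proof.* Choose $\zeta$ so that $(8\zeta)^{1/4}=\varepsilon c_1/4$, and work on the event of Lemma 2. Let $K=\lfloor\delta N\rfloor$. Let $U_i(t)$ be the set of nodes at which coordinate $i$ has been nonzero at some time up to $t$. These sets start empty and gain at most one node per iteration.

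Fix $t$ such that all the sets $U_i=U_i(t)$ have at most $K$ elements. We show that the claimed bound holds up to time $t$, and that in fact $|U_i|<K$ for all $i$. The theorem then follows by induction on $t$.

1) *Upper bound.* Let $u^i=G_{U_i}(\beta^i|_{U_i})$, extended by zero outside $U_i$. Then $u^i=Wu^i+\beta^i$ on $U_i$. Lemmas 1 and 2.a) give $\|u^i\|_\infty\le C\log^2(nN)$.

Suppose that $|z_w^i|\le u_w^i$ for all $i,w$ before an update of $v$. Then
$$\tau\|H_vz_v\|_\infty\le C\tau k\log^3(nN)\le1\tag{5}$$
for $n\ge n_0$. By (2), $|\widehat z^i|\le(Wu^i)_v+\beta_v^i=u_v^i$ if $v\in U_i$. If $v\notin U_i$, coordinate $i$ stays zero at $v$ by definition. Hence $|z_w^i|\le u_w^i$ up to time $t$, which gives the claimed bound.

2) *Lower bound.* Let $M_v=\max_iu_v^i$. Lemmas 1 and 2.a) give
$$\|WM\|_p^p\le\|M\|_p^p\le\sum_i\|u^i\|_p^p\le CnNh^p .$$
The set $Z_2=\{v:(WM)_v>n^{2/p}\}$ therefore has at most $CNh^p/n\le\zeta N$ elements. Put $Z=Z_1\cup Z_2$.

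Consider an update of a node $v\notin Z$ up to time $t$. All estimates are $k$-sparse, so
$$\|(Wz)_v\|_1\le k(WM)_v\le q-k .$$
Thus at most $q-k$ entries of $(Wz)_v$ exceed 1 in magnitude. At least $q$ entries of $b_v$ have magnitude at least $hs_v$. By (2) and (5), at least $k$ entries of $\widehat z$ have magnitude at least $hs_v-2$, and so does every retained entry. We conclude that
$$u_v^i\ge hs_v-2\qquad\text{for }v\in U_i\setminus Z .$$

3) *Comparison.* By Cauchy–Schwarz, $\|s|_Z\|^4\le|Z|\sum_vs_v^4\le8\zeta N^2$. Step 2, Lemma 1, and Lemma 2.c) now give
$$h\|s|_{U_i}\|\le h\|s|_Z\|+\|u^i\|+2\sqrt N\le\frac{\varepsilon c_1}4h\sqrt N+\Big(1-\frac\varepsilon2\Big)h\|s|_{U_i}\|+\Big(2+\frac5\lambda\Big)\sqrt N .$$
If $|U_i|=K$, Lemma 2.b) turns this into $\varepsilon c_1h/4\le2+5/\lambda$. This is false for $n\ge n_0$, since $h\ge\frac34\sqrt{2\varepsilon\log n}$. □

Without noise we have $\nu\le\|x^\star\|$. Theorem 1 then gives $\|x_v(t)\|\le C\|x^\star\|/\log^2(nN)$ for all $v$ and $t$.

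### B. Recovery on lattices

When $mN\ge k$, the restriction of $F$ to configurations supported on $S$ is almost surely a strictly convex quadratic. Let $X^S=(x_v^S)_{v\in\mathcal V}$ be its minimizer. This is the output that the network would produce if it were told the support.

**Theorem 2** (Recovery). *Under Assumption 1, fix $n$, $k$, $x^\star$, $m\ge1$, $\sigma\ge0$, and $D\ge1$. Run AHT with uniform selection on lattices with $D$ generators and $N$ nodes, with $0<\tau\le(\log N)^{-150}$. With probability tending to 1 as $N\to\infty$:*

a) *every estimate has support $S$ at all iterations $t\ge N\log^{135}N$;*

b) *$X(t)\to X^S$, and $\max_v\|x_v^S-x^\star\|\le C/\log N$, where $C$ depends only on the fixed parameters;*

c) *if $\sigma=0$, then $x_v(t)\to x^\star$ for every $v$.*

The proof is in the Appendix. The exponents have not been optimized. Every stepsize $\tau=N^{-a}$ with $a>0$ is covered.

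### C. Recovery on the complete graph

The next theorem, also proved in the Appendix, shows that the constant in (3) cannot be improved for $\gamma=1$.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $n_1$ with the following property. Under Assumption 1, fix $n\ge n_1$, $k\le n^{1-\varepsilon}$, and $x^\star,m,\sigma$ such that*
$$\mu\ge(1+\varepsilon)\,\nu\sqrt{2\log n}.$$
*Then the conclusions of Theorem 2 hold on the complete graph, with uniform selection and $0<\tau\le N^{-3}$.*

## V. Consequences for network design

### A. Example: adding links to a ring

**Corollary 1.** *Under Assumption 1, fix $m\ge1$, a dimension $n$ that is large in terms of $m$, and any signal with $k\le\sqrt n$. Let $\sigma=0$, let the selection be uniform, and let $\tau\le(\log N)^{-150}$. For large even $N$ there is a perfect matching such that, with probability tending to 1, the same data and the same selections give:*

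a) *$x_v(t)\to x^\star$ for all $v$ on the ring;*

b) *$\sup_{t,v}\|x_v(t)\|=O(\tau\log^2N)$ on the ring with the matching added, and also on the complete graph.*

*Proof.* With probability tending to 1, a random cubic graph is Hamiltonian [15] and has second adjacency eigenvalue at most $2\sqrt2+o(1)$ [16]. Such a graph is a ring plus a perfect matching. With the self-loops included, its spectral gap is at least $(3-2\sqrt2)/4-o(1)>0.04$.

Since $\|x^\star\|_\infty\le\nu\sqrt m$, condition (3) holds with $\varepsilon=1/2$ and $\gamma=0.04$ when $n$ is large. Apply Theorems 1 and 2. □

### B. Example (continued): measurements per agent

Suppose that $\sigma=0$ and that the nonzero entries of $x^\star$ have equal magnitude. Then $\nu^2=k\mu^2/m$, and the three theorems give Table I.

**Table I.** Outcome of AHT for large fixed $n$, $k\le n^{1-\varepsilon}$, uniform selection, $\tau\le N^{-3}$, and $N\to\infty$.

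| Network | Measurements per agent | Outcome |
|---|---|---|
| Ring or torus of fixed dimension | $m\ge1$ | exact recovery |
| Spectral gap at least $\gamma$ | $m\le2(1-\varepsilon)^2\gamma^2k\log(n/k)$ | deadlock |
| Complete graph | $m\le2(1-\varepsilon)^2k\log(n/k)$ | deadlock |
| Complete graph | $m\ge2(1+\varepsilon)^2k\log n$ | exact recovery |

When $\log k=o(\log n)$, the threshold on the complete graph is $(2+o(1))k\log(n/k)$. This is also the leading-order number of Gaussian measurements with which basis pursuit recovers a very sparse signal [13]. In this regime, each agent of a fully connected network needs about as much data as it would need to work alone.

### C. Example (continued): the size of the network

Theorem 2 relies on rare regions, and its proof needs $N$ to be far larger than $n$. It does not predict the ranking of the small networks simulated in [1].

For $m=1$, a large network is in fact necessary. Each gradient is then a multiple of the row $A_v$, and a neighborhood holds at most $dk$ coordinates. A coordinate absent from the network can thus enter at $v$ only if it indexes one of the $(d+1)k$ entries of $A_v$ of largest magnitude. The probability of recovery is therefore at most $(d+1)kN/n$.

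## VI. Concluding remarks

With Gaussian data, zero initialization, and a small stepsize, AHT pools arbitrarily weak local information on a large enough lattice. In high dimension it cannot do so on an expander, and one additional link per agent is enough to pass from the first behavior to the second.

We have not determined the smallest lattice on which recovery succeeds, nor the exact threshold on expanders of bounded degree. Large stepsizes and the broadcast and gossip protocols of [1] are not covered by our results.

## References

[1] C. Ravazzi, S. M. Fosson, and E. Magli, "Randomized algorithms for distributed nonlinear optimization under sparsity constraints," *IEEE Trans. Signal Process.*, vol. 64, no. 6, pp. 1420–1434, 2016.

[2] S. Patterson, Y. C. Eldar, and I. Keidar, "Distributed compressed sensing for static and time-varying networks," *IEEE Trans. Signal Process.*, vol. 62, no. 19, pp. 4931–4946, 2014.

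[3] A. Zaki, P. P. Mitra, L. K. Rasmussen, and S. Chatterjee, "Estimate exchange over network is good for distributed hard thresholding pursuit," arXiv:1709.07731.

[4] S. Mukhopadhyay and M. Chakraborty, "Deterministic and randomized diffusion based iterative generalized hard thresholding (DiFIGHT) for distributed sparse signal recovery," arXiv:1804.08265.

[5] Y. Ji, G. Scutari, Y. Sun, and H. Honnappa, "Distributed sparse regression via penalization," arXiv:2111.06530.

[6] C. Amiraz, R. Krauthgamer, and B. Nadler, "Recovery guarantees for distributed-OMP," arXiv:2209.07230.

[7] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," in *Proc. NeurIPS*, 2022.

[8] M. Aizenman and J. L. Lebowitz, "Metastability effects in bootstrap percolation," *J. Phys. A*, vol. 21, 1988.

[9] J. Balogh, Y. Peres, and G. Pete, "Bootstrap percolation on infinite trees and non-amenable groups," *Combin. Probab. Comput.*, vol. 15, 2006.

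[10] A. Montanari and A. Saberi, "The spread of innovations in social networks," *Proc. Natl. Acad. Sci. USA*, vol. 107, 2010.

[11] F. Krzakala, M. Mézard, F. Sausset, Y. F. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, vol. 2, 021005, 2012.

[12] L. C. Evans, "The perturbed test function method for viscosity solutions of nonlinear PDE," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 111, 1989.

[13] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[14] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] R. W. Robinson and N. C. Wormald, "Almost all cubic graphs are Hamiltonian," *Random Struct. Algorithms*, vol. 3, 1992.

[16] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, no. 910, 2008.

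## Appendix

We prove Theorems 2 and 3. Constants may now depend on $n,k,m,\sigma,x^\star,D$, but not on $N$ or $\tau$. We take $N$ large, and "w.h.p." means with probability tending to 1 as $N\to\infty$.

Put $\theta_v=b_v-x^\star$ and $\Lambda=\log^2N$. W.h.p., $\|b_v\|_\infty\le\Lambda$ and $\|H_v\|_{\infty\to\infty}\le\Lambda$ for all $v$. The deterministic estimates below are made on this event.

### A. Averaging and ages

**Lemma 3.** *On a lattice, $W^r(v,w)\le C/\sqrt r$ for $1\le r\le N^{1/D}/3$. Consequently, for variables $Y_w$ as in (1) and $0<t\le1$,*
$$\mathbb P(|(W^rY)_v|>t)\le2\exp(-ct^2\sqrt r).$$

*Proof.* Some generator, say $\kappa_1$, has order at least $N^{1/D}>2r$. Consider $r$ steps of the random walk with transition matrix $W$. Condition on which steps lie in $\{0,\pm\kappa_1\}$ and on the values of the others.

If $J$ steps lie in that set, the endpoint is an injective function of a sum of $J$ independent uniform variables on $\{0,\pm1\}$. Each endpoint thus has conditional probability at most $C/\sqrt{J+1}$. Since $J$ is binomial with parameters $r$ and $3/d$, we have $\mathbb E(J+1)^{-1}\le C/r$. Jensen's inequality gives the first claim, and (1) gives the second. □

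We attach two counters to the algorithm, both initially zero.

- The *depth* of $v$ is reset, at each update of $v$, to one plus the largest depth in $\mathcal N_v$.
- The *age* $a_v^i$ of coordinate $i$ is reset, at each update of $v$, to $\widehat a^i=1+(Wa^i)_v$ if $i$ is retained, and to $0$ otherwise.

Depths never decrease, and $\widehat a^i$ is at most the new depth of $v$. Suppose that all depths are at most $\ell$ and that $2\tau\Lambda\ell\le1$. Induction in (2) shows that $\|z_v\|_\infty$ is at most $2\Lambda$ times the depth of $v$. Hence
$$\|z_v\|_\infty\le2\Lambda\ell,\qquad\tau\|H_vz_v\|_\infty\le2\tau\Lambda^2\ell .\tag{6}$$

The next lemma compares a candidate with the signal multiplied by the age, whatever the past thresholding decisions were.

**Lemma 4.** *Consider an update of $v$ that produces depth at most $\ell$. Suppose that $\theta^i=\varphi-W\varphi+\psi$, with $|\varphi|\le\Phi$ and $|\psi|\le\eta$ within distance $\ell$ of $v$. Suppose also that $\tau\|H_wz_w\|_\infty\le\eta$ for all $w$ up to this update. Then*
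$$|\widehat z^i-x^{\star i}\,\widehat a^i|\le2\Phi+2\eta\,\widehat a^i .$$

*Proof.* Trace back the values read by this update, then the values read by the updates that wrote them, and so on. The depth drops at each step, so all these values are stored within distance $\ell$ of $v$.

We show, in chronological order, that each of them satisfies $|\Delta_w|\le\Phi+2\eta a_w^i$, where $\Delta_w=z_w^i-x^{\star i}a_w^i-\varphi_w$. This is clear for an initial or discarded entry, since then $z_w^i=a_w^i=0$. For a candidate at $w$, equation (2) gives
$$\widehat z^i-x^{\star i}\widehat a^i-\varphi_w=(W\Delta)_w+\psi_w-\tau(H_wz_w)^i .$$
The right-hand side has magnitude at most $\Phi+2\eta(Wa^i)_w+2\eta=\Phi+2\eta\widehat a^i$. This closes the induction. Applied to the last update, it proves the lemma. □

### B. Seeds

In this subsection and the next, the graph is a lattice. We generate the uniform selection by independent Poisson clocks of rate 1 at the nodes. Let $\alpha=1/30$. For integers $e\ge0$ set
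$$t_e=C_0e^{1+\alpha},\qquad\ell_e=6d\,t_e,\qquad r_e=\lceil e^{10\alpha}\rceil,$$
where $C_0\ge1$ is chosen below. *Epoch* $e$ is the interval $(t_{e-1},t_e]$, whose length is at least $C_0e^\alpha$. We also set $e_1=\lceil\log^{60}N\rceil$ and $e_2=\lceil\log^{130}N\rceil$.

Fix a center $o\in\mathcal V$. The graph ball $\mathcal B(\rho)$ of radius $\rho$ about $o$ has at most $(2\rho+1)^D$ nodes. A point $p\in\mathbb Z^D$ represents the node $o+\sum_ap^a\kappa_a$. In this way functions on $\mathcal V$ lift to $\mathbb Z^D$, and $W$ lifts to the average over a point and its $2D$ neighbors. Define
$$I_e=\{p:\|p\|^2\le e\},\qquad Q_e=\{p:\|p\|^2\le2e\}.$$
The nodes represented by $Q_e$ lie in $\mathcal B(\ell_e)$.

Given constants $e_0$ and $\eta_0$, let $\mathcal B_*=\mathcal B(2\ell_{e_0})$. Let $\theta'$ equal $\theta$ outside $\mathcal B_*$ and zero on $\mathcal B_*$. We call $o$ a *seed* if the following conditions hold.

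- (S) $\|\theta_w\|_\infty\le\eta_0$ on $\mathcal B_*$.
- (T$_e$), for $1\le e\le e_2$. Every node of $Q_e$ is updated during epoch $e$ and has depth at most $\ell_e$ at time $t_e$.
- (D$_e$), for $e_0<e\le e_2$. We have $\|\theta'_w\|_\infty\le e^\alpha$ on $\mathcal B(3\ell_e)$ and $\|(W^{r_e}\theta')_w\|_\infty\le e^{-2\alpha}$ on $\mathcal B(2\ell_e)$.

A node has depth at least $J$ exactly when it ends a chain of $J$ updates, at increasing times, whose consecutive nodes are equal or adjacent. The expected number of such chains by time $t$ is at most $(dt)^J/J!$. This is at most $2^{-J}$ when $J\ge6dt$. Together with Lemma 3, we obtain
$$\mathbb P(\mathrm T_e\text{ fails})\le|Q_e|\big(\exp(-C_0e^\alpha)+2^{-\ell_e}\big),\qquad\mathbb P(\mathrm D_e\text{ fails})\le C\ell_e^D\exp(-ce^\alpha).\tag{7}$$
The constants in (7) do not depend on $e_0$. Both events depend only on the clocks and the data in $\mathcal B(3\ell_e)$.

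We now choose the constants, in this order.

1. Take $C_0$ so that the first bounds in (7) sum to at most $1/4$ over $e\ge1$.
2. Take $e_0$ so that the second bounds sum to at most $1/4$ over $e>e_0$, and so that the inequalities used for large $e$ in Lemma 6 hold. Their constants involve neither $e_0$ nor $\eta_0$.
3. Take $\eta_0\in(0,1]$ so that $2\eta_0(1+\ell_{e_0})<\mu$ and $\eta_0|\mathcal B_*|\max_{v,w}W^{r_e}(v,w)\le e^{-2\alpha}$ for $1\le e\le e_2$. By Lemma 3, $\eta_0$ can be chosen independently of $N$.

At a seed, the bounds in (D$_e$) then hold for $\theta$ itself, with $2e^{-2\alpha}$ in place of $e^{-2\alpha}$.

**Lemma 5.** *W.h.p., all depths at time $t_{e_2}$ are at most $\ell_{e_2}$, and every node is within distance $\sqrt{e_2/2}$ of a seed.*

*Proof.* Since $e_1^\alpha\ge\log^2N$, a union bound in (7) shows that w.h.p. (T$_e$) and (D$_e$) hold for all centers and all $e_1<e\le e_2$. This includes the bound on the depths.

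The vector $\theta_v$ is a continuous function of $(A_v,\xi_v)$. It vanishes when $\xi_v=0$, the first row of $A_v$ is $x^{\star T}/\|x^\star\|$, and the other rows are zero. The probability of (S) is therefore bounded below by a positive constant. Moreover, (S) is independent of the other conditions. Hence (S) and all the conditions with $e\le e_1$ hold together with probability at least some constant $p_0>0$. This event depends only on $\mathcal B(3\ell_{e_1})$.

Given a node $v$, choose centers at distances $J\lceil7\ell_{e_1}\rceil$ from $v$, for $J=1,\dots,\lceil\log^2N\rceil$. They exist because the graph is connected and a ball of polylogarithmic radius does not exhaust it. Their balls of radius $3\ell_{e_1}$ are disjoint. The probability that the event fails at all of them is thus at most $(1-p_0)^{\log^2N}=o(1/N)$. They lie within distance $C\log^{64}N\le\sqrt{e_2/2}$ of $v$. A union bound over $v$ concludes the proof. □

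On the event of Lemma 5, inequality (6) gives, up to time $t_{e_2}$,
$$\tau\|H_vz_v\|_\infty\le C(\log N)^{-146+130(1+\alpha)}\le e_2^{-2\alpha},\qquad\|x_v\|^2\le C\tau^2\Lambda^2\ell_{e_2}^2=o(\tau e_2).\tag{8}$$

### C. Growth of a seed

**Lemma 6.** *On the event of Lemma 5, at time $t_{e_2}$ every estimate has support $S$, and $z_v^j\ge\mu e_2/8$ for all $v$ and all $j\in S$.*

*Proof.* Fix a seed $o$. Let $\underline a=\min_{j\in S}a^j$ and $\overline a=\max_{i\notin S}a^i$, lifted to $\mathbb Z^D$. At any update,
$$\widehat a^j\ge1+W\underline a\quad(j\in S),\qquad\widehat a^i\le1+W\overline a\quad(i\notin S).$$

1) *From ages to candidates.* For updates in $Q_{e_0}$ up to time $t_{e_0}$, apply Lemma 4 with $\varphi=0$ and $\eta=\eta_0$. Its hypotheses follow from (S), (T$_{e_0}$), and (8). For $j\in S$ and $i\notin S$ we get
$$\widehat z^j\ge\mu-2\eta_0>2\eta_0\ell_{e_0}\ge|\widehat z^i| .$$
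All these updates are therefore correct.

For an update in $Q_e$ during an epoch $e>e_0$, take $\varphi=\sum_{0\le r<r_e}W^r\theta^i$ and $\psi=W^{r_e}\theta^i$. Lemma 4 applies with $\Phi=2e^{11\alpha}$ and $\eta=2e^{-2\alpha}$, and gives
$$|\widehat z^i-x^{\star i}\widehat a^i|\le4e^{11\alpha}+4e^{-2\alpha}\widehat a^i\qquad\text{for all }i.\tag{9}$$

2) *Barriers.* Let $\chi(t)=2t-t^2$ on $[0,1]$, extended by 0 to the left and by 1 to the right. Define $K_e=4\ell_e/3$ and
$$\underline h_e(p)=\frac12\max\{e-\|p\|^2,0\},\qquad\omega_e(p)=2d\Big(\frac{\|p\|^2}e-1+\frac3{\sqrt e}\Big),\qquad\overline h_e=\chi(\omega_e).$$
The function $\underline h_e$ is nondecreasing in $e$, and $\overline h_e$ is nonincreasing. Let $J_e=\{p\notin I_e:\omega_e(p)<1/2\}$. Points of $I_e\cup J_e$ satisfy $\|p\|^2\le13e/12$, so for large $e$ they and their neighbors lie in $Q_{e-1}$. We claim that, for large $e$:

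- (i) on $I_e$, $1+W\underline h_{e-1}\ge\underline h_e$ and $1+W\underline h_{e-1}\ge c\sqrt e$;
- (ii) on $I_e$, $1+K_eW\overline h_{e-1}\le Ce^{1/2+\alpha}$;
- (iii) on $J_e$, $1+K_eW\overline h_{e-1}\le K_e\overline h_e$;
- (iv) outside $I_e\cup J_e$, $K_e\overline h_e\ge\ell_e$.

Under one step of $W$ from $p$, the increment of $\|p\|^2$ has mean $2D/d\le1$ and second moment $(8\|p\|^2+2D)/d$. The mean gives the first inequality in (i), for every $e\ge1$. The second follows from the first when $\|p\|^2\le e/2$. Otherwise, moving the largest coordinate of $p$ toward zero gives a neighbor at which $\underline h_{e-1}\ge\sqrt{e/(2D)}-1$. This proves (i).

For (ii), note that $\omega_{e-1}\le C/\sqrt e$ on $I_e$ and at its neighbors. For (iv), note that $\chi(1/2)=3/4$.

For (iii), let $p\in J_e$. At $p$ and at its neighbors we have $0\le\omega_e\le1$ and $\omega_{e-1}-\omega_e\le4d/e$. The function $\chi$ is 2-Lipschitz, and it is quadratic on $[0,1]$. Using $\|p\|^2>e$, we obtain
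$$W\overline h_{e-1}(p)\le W\overline h_e(p)+\frac{8d}e\le\overline h_e(p)+\frac{4d}e-\frac{4d^2}{e^2}\cdot\frac{8e}d+\frac{8d}e=\overline h_e(p)-\frac{20d}e .$$
Since $K_e\ge e$, this proves (iii).

3) *Induction.* We show that at time $t_e$, for $e\le e_2$,
$$\underline a\ge\underline h_e\ \text{ on }\mathbb Z^D,\qquad\text{and, if }e\ge e_0,\quad\overline a\le K_e\overline h_e\ \text{ on }Q_e.\tag{10}$$
For $e\le e_0$, all updates in $Q_{e_0}$ are correct. The first bound follows by induction from $\underline h_0=0$, using (T$_e$) and the first inequality in (i). The second holds for $e=e_0$, because $\overline a=0$ on $Q_{e_0}$.

Let $e>e_0$. At the start of epoch $e$,
$$\underline a\ge\underline h_{e-1}\ \text{ on }\mathbb Z^D,\qquad\overline a\le K_e\overline h_{e-1}\ \text{ on }Q_e.\tag{11}$$
On $Q_e\setminus Q_{e-1}$ the second bound follows from (iv) and (T$_e$), and the rest is the induction hypothesis. Suppose that (11) holds before an update in this epoch, and let $p\in Q_e$ be any point representing the updated node.

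If $p\in I_e$, then (9), (i), and (ii) give, for $j\in S$ and $i\notin S$,
$$\widehat z^j\ge(\mu-4e^{-2\alpha})\,c\sqrt e-4e^{11\alpha}>4e^{11\alpha}+Ce^{1/2-\alpha}\ge|\widehat z^i| .$$
The strict inequality holds for large $e$, because $11\alpha<1/2$. The update is thus correct. It sets $\overline a(p)=0$ and, by (i), $\underline a(p)\ge\underline h_e(p)$.

If $p\notin I_e$, then $\underline h_e(p)=0$. The new value of $\overline a(p)$ is at most $K_e\overline h_e(p)$, by (iii) if $p\in J_e$, and by (iv) and (T$_e$) otherwise.

In every case the new values satisfy (10), so (11) persists. Every node of $Q_e$ is updated during the epoch, and (10) follows at time $t_e$.

4) *Conclusion.* By Lemma 5, each node is represented, relative to some seed, by a point with $\|p\|^2\le e_2/2$. Its last update in epoch $e_2$ is correct and has $\widehat a^j\ge e_2/4$ for $j\in S$, by (i). Inequality (9) then gives $\widehat z^j\ge\mu e_2/8$. □

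### D. Dynamics after identification of the support

The estimates are still close to zero, so we must show that no true coordinate is lost later. In this subsection the graph is any connected regular graph, and the constants do not depend on $d$. For $x\in\mathbb R^S$, define the affine maps
$$\Xi_v(x)=(\theta_v-(H_v-I)x)|_S,\qquad\text{so that}\qquad-\nabla f_v(x)|_S=x^\star-x+\Xi_v(x).$$
Their coefficients are centered and sub-exponential.

**Lemma 7.** *Suppose that $\Xi=\Phi-W\Phi+\Psi$ for affine maps $\Phi_v,\Psi_v$. Let $P\ge1$ bound the coefficients of all $\Phi_v$ and the entries of all $b_v,H_v$, and let $\eta$ bound the coefficients of all $\Psi_v$. Suppose that at some fixed time all estimates are supported on $S$, with $x_v^j\ge\delta>0$ for $j\in S$. Assume that, as $N\to\infty$,*
$$\eta\to0,\qquad\tau dP^2\le\eta,\qquad\tau P=o(\delta),\qquad\max_v\|x_v\|^2=o(\delta).$$
*Then for large $N$ all later updates are correct and all supports remain equal to $S$. Under uniform selection, $X(t)\to X^S$ almost surely, and $\max_v\|x_v^S-x^\star\|\le C\eta$.*

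*Proof.* Let $R=\|x^\star\|^2/\mu\ge\|x^\star\|$, and define corrected estimates $\widetilde x_v=x_v-\tau\Phi_v(x_v)$.

1) *One update.* Suppose that all estimates are supported on $S$ and have norm at most $3R$. At an update of $v$, put $\overline x=(Wx)_v$. The restriction to $S$ of the vector being thresholded is
$$x^+=\overline x+\tau(x^\star-x_v+\Xi_v(x_v))=\overline x+O(\tau P).$$
Let $\widetilde x^+=x^+-\tau\Phi_v(x^+)$ and $\Delta=\max_{w\in\mathcal N_v}\|\widetilde x_w-(W\widetilde x)_v\|$. Then $\|x_w-\overline x\|\le\Delta+O(\tau P)$ for $w\in\mathcal N_v$. Evaluating every affine map at $\overline x$ gives
$$\widetilde x^+-(W\widetilde x)_v=\tau\big[x^\star-\overline x+(\Xi-\Phi+W\Phi)_v(\overline x)\big]+O(\tau P\Delta+\tau^2P^2).$$
Consequently,
$$\widetilde x^+=(1-\tau)(W\widetilde x)_v+\tau x^\star+O(\tau\eta+\tau P\Delta).$$

Suppose now that all the $\widetilde x_w$ lie in a ball with center $\zeta$ and radius $\rho\le4R$. The variance identity gives $\|(W\widetilde x)_v-\zeta\|^2\le\rho^2-\Delta^2/d$, and hence
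$$\|(W\widetilde x)_v-\zeta\|\le\rho-\frac{\Delta^2}{8dR}.$$
By Young's inequality, the error $O(\tau P\Delta)$ is at most $(1-\tau)\Delta^2/(8dR)+C\tau^2dP^2$. We conclude that
$$\|\widetilde x^+-\zeta\|\le(1-\tau)\rho+\tau\big(\|x^\star-\zeta\|+C\eta\big).\tag{12}$$

2) *Invariant balls.* For $j\in S$, let $\zeta_j$ be $R$ times the $j$-th basis vector. Then
$$\|x^\star-\zeta_j\|^2\le R^2-2R\mu+\|x^\star\|^2=R^2-\|x^\star\|^2 .$$
The hypotheses imply $\delta\to0$. Hence $\|x^\star-\zeta_j\|+C\eta\le R-\delta/2$ for large $N$.

At the initial time, $\|x_v-\zeta_j\|^2\le R^2-2R\delta+o(\delta)$. Since $\tau P=o(\delta)$, it follows that
$$\|\widetilde x_v-\zeta_j\|\le R-\delta/2\qquad\text{for all }v\in\mathcal V,\ j\in S.\tag{13}$$
If (13) holds before an update, then (12) shows that $\widetilde x^+$ satisfies it too. All entries of $\widetilde x^+$ are then at least $\delta/2$, and $\|\widetilde x^+\|\le2R$. So all entries of $x^+$ are at least $\delta/4$, and $\|x^+\|\le3R$. Outside $S$, the vector being thresholded has entries $O(\tau P)=o(\delta)$. The update is therefore correct, and the argument applies again to the next one.

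3) *Convergence.* From now on, AHT is block gradient descent for the strictly convex quadratic obtained by restricting $F$ to $S$. The diagonal blocks of its Hessian are $H_v|_{S\times S}+(1-1/d)I/\tau$. They are at most $I/\tau$, because $\tau dP\to0$.

An update of $v$ thus decreases this quadratic by at least $\tau/2$ times the squared norm of its $v$-th partial gradient. Under uniform selection, $\mathbb E[F(X(t))-F(X^S)]$ decays geometrically. Since $F(X(t))$ is nonincreasing, $X(t)\to X^S$ almost surely.

The limit is fixed by every update. Apply (12) to it with $\zeta=x^\star$, at a node attaining $\rho=\max_v\|\widetilde x_v-x^\star\|$. This gives $\rho\le C\eta$. The error bound follows because $\tau P\le\eta$. □

### Proof of Theorem 2

Take $r=\lceil\log^8N\rceil$, $\Phi=\sum_{0\le r'<r}W^{r'}\Xi$, and $\Psi=W^r\Xi$. By Lemma 3 and a union bound, the coefficient bounds of Lemma 7 hold w.h.p. with $\eta=1/\log N$ and $P=C\log^{10}N$. Lemma 6 and (8) give its other hypotheses at time $t_{e_2}$, with $\delta=\tau\mu e_2/8$.

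W.h.p., at most $2Nt_{e_2}\le N\log^{135}N$ updates occur by time $t_{e_2}$. Lemma 7 then proves a) and b). If $\sigma=0$, the configuration with $x_v=x^\star$ for all $v$ has $F=0$, so it equals $X^S$. This proves c). □

### Proof of Theorem 3

Scale so that $\nu=1$. On the complete graph, $(Wz)_v$ is the network average $\overline z$. Consider the first $\lceil\log^3N\rceil$ blocks of $\lceil2N\log N\rceil$ iterations. W.h.p., every node is selected in every block. Depths are bounded by the number of iterations. During these blocks, (6) and $\tau\le N^{-3}$ therefore give
$$\tau\|H_vz_v\|_\infty\le1,\qquad\|x_v\|^2=o(\tau).$$

1) *False coordinates.* For $i\notin S$, let $U_i$ be the set of nodes $v$ at which $|b_v^i|+4$ is at least the $k$-th largest magnitude among the entries of $b_v$ outside $S$.

In (4), the $k$-th largest of the $|g_v^{i'}|$, $i'\notin S$, tends to infinity in probability as $n\to\infty$, uniformly in $k\le n^{1-\varepsilon}$. Also, $\mathbb P(s_v^2\le t)\le2\sqrt t$ for every $m$. Hence $\mathbb P(v\in U_i)\le1/36$ for $n\ge n_1$. Since $\mathbb E(|b_v^i|+2)^2\le9$, Cauchy–Schwarz and the law of large numbers show that w.h.p.
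$$\frac1N\sum_{v\in U_i}(|b_v^i|+2)\le1\qquad\text{for all }i\notin S.\tag{14}$$

Suppose that $|\overline z^i|\le1$ for all $i\notin S$ up to a given update of $v$. Then $|\widehat z^i-b_v^i|\le2$ for these indices. Thus $i$ can be retained only if $v\in U_i$, and its magnitude is then at most $|b_v^i|+2$. By (14) and induction, $|\overline z^i|\le1$ holds throughout the blocks.

2) *True coordinates.* Let $M_v=\max_{i\notin S}|b_v^i|$. By (4), $\mathbb EM_v\le\sqrt{2\log(2n)}$. For $j\in S$, put $Y_v^j=b_v^j-M_v-3$. For $n\ge n_1$, the hypothesis on $\mu$ gives $\mathbb EY_v^j\ge2$. W.h.p., the network average of every $Y^j$ is therefore at least 1.

If $j$ is discarded at $v$, then some false coordinate is retained, and so $|\widehat z^j|\le M_v+2$. Whether or not $j$ is discarded, the new value of $z_v^j$ is at least
$$\widehat z^j-M_v-2\ge\overline z^j+Y_v^j\ge Y_v^j+1+\min_w(z_w^j-Y_w^j).$$
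It follows that $\min_w(z_w^j-Y_w^j)$ never decreases and gains at least 1 in each block. Since $|Y_w^j|\le3\Lambda$, after the last block $z_v^j\ge\frac12\log^3N$ for all $v$ and all $j\in S$. The estimates are $k$-sparse, so all supports equal $S$.

3) *Conclusion.* Apply Lemma 7 with $d=N$, $\Phi=\Xi$, $\Psi=W\Xi$, $P=C\Lambda$, $\eta=1/\log N$, and $\delta=\frac12\tau\log^3N$. The bound on $\Psi$ holds w.h.p. by (1), and the other hypotheses follow from the estimates above. This proves a) and b), and c) follows as in Theorem 2. □
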